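\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\Js}{\mathsf{J}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jt}{\langle t\rangle}
\newcommand{\av}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
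\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypA}{Hypotheses (A)}

\title{Global Turnpike Theorems with Sharp Rates for a Class of\\
Optimally Controlled Vlasov Equations on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove turnpike theorems for deterministic meanfield control problems whose steady states are stationary as measures although their agents keep moving. The agents control their acceleration on a torus at a quadratic cost, and the endpoint is free. The state cost is comparable to a convex, translation invariant functional of the spatial density, which vanishes at the uniform density and dominates the mean square of the interaction force. This covers the one-dimensional Vlasov--Poisson system with the electric energy as a cost.

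For every initial measure with finite second moment and finite optimal cost, the cost spent after time $t$ is at most $Ct^{-3}$, with $C$ independent of the datum and of the horizon $T$. If the cost controls the squared $\dot H^{-1}$ norm of the density, then in dimension one the optimal state is at $W_1$-distance $O(1/t+1/(T-t))$ from a spatially homogeneous state. In any dimension, the same holds for its projections along lattice directions. This is a form of Landau damping that needs no smallness, regularity or stability assumption, and both rates are sharp.

When there is no interaction force and the state cost is the convex functional itself, we show that entropy is nonincreasing along optimal trajectories. This gives a time-averaged turnpike property in the full phase space for data of finite entropy. Lastly, for analytic two-body interactions and nearly homogeneous data whose logarithm is holomorphic and Lipschitz in a strip, we obtain an exponential rate in a weak metric.
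\end{abstract}

{\footnotesize
\textbf{Keywords:} Meanfield Optimal Control, Turnpike Property, Vlasov--Poisson System, Landau Damping, Entropy.

\textbf{MSC2020 Subject Classification:} 49N80, 35Q83, 49Q22, 35B40, 93C20.}

\tableofcontents

\section{Introduction}

An optimal control problem has the turnpike property when its solutions over long horizons stay close to an optimal steady state, except near the two ends of the time interval \cite{TZ15,TZ25}. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} recently studied this property for nonlinear control problems on continuity equations. Their estimates are local, and their steady states are measures on whose support the velocity field vanishes. As they point out, the constraint suggested by the equation is only that the \emph{divergence} of the flux vanishes. They leave open this ``fully Eulerian'' turnpike problem, as well as the extension to kinetic models.

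These two questions are linked, since a kinetic population can be stationary without being at rest. We address them together for problems of the form
\begin{equation*}
(\Pc)\quad\left\{
\begin{aligned}
&\min_{(\mu,u)}\ J(\mu,u):=\int_0^T\Big(\tfrac12\|u_t\|^2_{L^2(\mu_t)}+\Phi(\mu_t)\Big)\dd t,\\
&\ \text{s.t.}\quad \partial_t\mu+v\cdot\nabla_x\mu+\Div_v\big((E[\mu_t]+u)\mu\big)=0,\qquad \mu_0=\mu^0,
\end{aligned}\right.
\end{equation*}
posed on $\T^d\times\R^d$. Here $E[\mu]$ is an interaction force, $u(t,x,v)$ is the control, and $\Phi$ penalizes nonuniform spatial densities. The associated static problem is
\begin{equation*}
(\Pc^s)\qquad \min_{(\mu,u)}\ \tfrac12\|u\|^2_{L^2(\mu)}+\Phi(\mu)
\quad\text{s.t.}\quad \Div_{(x,v)}\big((v,E[\mu]+u)\mu\big)=0 .
\end{equation*}
Under our hypotheses, it is solved with $u=0$ by every \emph{homogeneous state} $\m\otimes g$, where $\m$ is the uniform measure on $\T^d$ and $g$ is any velocity distribution.

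The Riccati approach of \cite{BCST} does not apply to these states. It requires hyperbolicity in the \emph{vertical} directions, namely along perturbations that separate agents having the same state. Here a single agent obeys a double integrator with no state cost, which is not detectable. The uncontrolled dynamics gives little help either. Homogeneous states may be unstable, and even near stable ones Landau damping is obstructed at low regularity by nonlinear waves and by echoes \cite{LZ,Bed}.

\paragraph*{Overview of contributions.}
Our first and main contribution is a global turnpike theory under Hypotheses (H) below. These ask that $\Phi$ be comparable to a convex translation invariant functional of the density which vanishes at $\m$ and dominates the mean square of $E$. The problem itself need not be convex. Theorem \ref{thm:cubic} shows that the cost remaining after time $t$ is at most $Ct^{-3}$, with $C$ independent of the initial measure, and gives a two-sided version for terminal costs and constraints. When the cost controls the squared $\dot H^{-1}$ norm of the density, Theorem \ref{thm:W1} gives
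\[
W_1(\mu_t,\m\otimes g_T)\le C\Big(\frac1t+\frac1{T-t}\Big)
\]
in dimension one, and the same estimate for projections along lattice directions in any dimension. Here $g_T$ is the final velocity distribution, and the datum enters $C$ only through the variance of $g_T$. In particular, the optimally controlled one-dimensional Vlasov--Poisson system is damped from \emph{every} initial measure with finite second moment. Both rates are sharp in every Wasserstein neighbourhood of every homogeneous state (Proposition \ref{prop:sharp}). The idea is to use vertical perturbations of finite size as competitors: a random translation of each agent, performed over a time $\tau$, homogenizes any population for an additional cost of order $\tau^{-3}$.

Our second contribution is an H-theorem for convex translation invariant costs without interaction force (Theorem \ref{thm:H}). Although the problem contains no noise, the entropy $\int f\log f$ is nonincreasing along optimal trajectories, and its total decrease bounds a dissipation integral with the critical weight $t^3$. For data of finite entropy, this yields a time-averaged turnpike property in the full phase space in any dimension (Corollary \ref{cor:mean}). That property fails for general measures when $d\ge2$.

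Our third contribution is an exponential turnpike theorem in a weak metric (Theorem \ref{thm:exp}). It concerns analytic two-body interactions and nearly homogeneous data whose logarithm is holomorphic and Lipschitz in a strip. It requires neither vertical hyperbolicity nor stability of the uncontrolled system.

\paragraph*{Related works.}
Besides \cite{BCST}, deterministic meanfield turnpike estimates were obtained in \cite{GHS,HZ} from dissipativity and cheap control conditions. For first-order meanfield games, convergence of time averages was proved in \cite{Car}, and in \cite{CM} for agents controlling their acceleration. Exponential estimates are known in the presence of diffusion \cite{CP,CCDE}, and polynomial ones for linear oscillating systems \cite{ZT}. Nonlinear Landau damping without control is a perturbative theory near stable states \cite{MV}. Stabilization of plasmas by external fields, which unlike our controls do not depend on the velocity, is studied for instance in \cite{ELMY}.

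Several of our tools are borrowed. The horizontal--vertical distinction comes from \cite{BCST}, and the iteration in Theorem \ref{thm:cubic} is the hole-filling argument for quasi-minimizers \cite{GG}. Griffin-Pickering and M\'esz\'aros \cite{GPM} used translations adapted to kinetic transport, and the field $t\nabla_x+\nabla_v$, to prove Sobolev estimates for kinetic meanfield games on a fixed time interval. The proof of the H-theorem adapts the heat flow comparison by which Baradat and Monsaingeon \cite{BM}, after Lavenant \cite{Lav}, proved convexity of the entropy along generalized incompressible flows. The energy identity of the appendix is a higher-order, complexified form of the Lasry--Lions identity \cite{LL}.

\paragraph*{Organization of the paper.}
Section \ref{sec:prel} fixes the setting. The global theorems and their sharpness are proved in Section \ref{sec:global}, the H-theorem in Section \ref{sec:H}, and the exponential theorem in Section \ref{sec:exp}. The a priori estimate needed for the latter is established in Appendix \ref{app}.

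\section{Preliminaries}\label{sec:prel}

\paragraph*{Measures and distances.}
Let $\T^d=(\R/2\pi\Z)^d$, $\Xc=\T^d\times\R^d$ and $\jt=(1+t^2)^{1/2}$. Densities on $\Xc$ are taken with respect to $\m\otimes\mathrm{d}v$. The position and velocity marginals of $\mu\in\Pc_2(\Xc)$ are always denoted by $\rho$ and $g$. We set
\[
\hat\mu(k,\eta)=\int e^{-ik\cdot x-i\eta\cdot v}\dd\mu,\qquad
\hat\rho_k=\hat\mu(k,0),\qquad
\|\rho\|_{\dot H^{-1}}^2=\sum_{k\ne0}|k|^{-2}|\hat\rho_k|^2 .
\]
Besides the Wasserstein distances $W_1$ and $W_2$, we use the distance given by
\[
\ds(\mu,\nu)^2=\sum_{k\in\Z^d}\int_{\R^d}e^{-|k|^2-|\eta|^2}\,|\hat\mu(k,\eta)-\hat\nu(k,\eta)|^2\dd\eta ,
\]
which metrizes narrow convergence of probability measures.

\paragraph*{Kinetic curves and Lagrangian lifts.}
A \emph{kinetic curve} is a pair $(\mu,a)$, where $t\mapsto\mu_t\in\Pc_2(\Xc)$ is continuous, $a$ is a Borel field with $\int\|a_t\|_{L^2(\mu_t)}^2\dd t<\infty$, and $\partial_t\mu+v\cdot\nabla_x\mu+\Div_v(a\mu)=0$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, it has a \emph{lift}, that is, a process $(X_t,V_t)$ with laws $\mu_t$ such that $\dot X=V$ and $\dot V=a_t(X,V)$. In particular,
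\begin{equation}\label{eq:g}
W_2(g_s,g_t)\le\int_s^t\|a_r\|_{L^2(\mu_r)}\dd r .
\end{equation}
Conversely, a square-integrable process with absolutely continuous paths, $\dot X=V$ and $\Ex\int|\dot V|^2<\infty$ defines a kinetic curve through $a_t=\Ex[\dot V_t\,|\,X_t,V_t]$. It satisfies $\|a_t\|^2_{L^2(\mu_t)}\le\Ex|\dot V_t|^2$. Kinetic curves with matching endpoints can be concatenated.

\paragraph*{Meanfield optimal control.}
A pair $(\mu,u)$ is \emph{admissible} if its cost is finite and $(\mu,a)$ is a kinetic curve for $a=E[\mu]+u$. The maps $\Phi$ and $(\mu,x,v)\mapsto E[\mu](x,v)$ are Borel, and the following is assumed throughout.

\begin{hypH}
There are $\Lambda\ge1$ and a convex, lower semicontinuous, translation invariant functional $F:\Pc(\T^d)\to[0,\infty]$ with $F(\m)=0$, such that for all $\mu\in\Pc_2(\Xc)$,
\[
F(\rho)\le\Phi(\mu)\le\Lambda F(\rho)\qquad\text{and}\qquad \|E[\mu]\|_{L^2(\mu)}^2\le\Lambda F(\rho).
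\]
\end{hypH}

\begin{rmk}[Examples]\label{rmk:ex}
\emph{(a)} In the one-dimensional Vlasov--Poisson system, $\partial_xE=\pm(\rho-1)$ and $E$ has mean zero. At an atom of $\rho$, $E$ is the average of its one-sided limits. Take $\Phi=F=\frac12\int E^2\dd\m=\frac12\|\rho\|_{\dot H^{-1}}^2$. The chain rule for $BV$ functions, applied to $E^3$, gives $\int E^2\dd\rho\le\int E^2\dd\m$. Hence \emph{(H)} holds for both signs.

\emph{(b)} In any dimension, take $E=-\nabla W*\rho$ and $\Phi=F=\frac12\|\rho\|_K^2$, where $\|\rho\|_K^2:=\sum_{k\ne0}K_k|\hat\rho_k|^2$ and $K_k\ge0$. Then \emph{(H)} holds when the Fourier coefficients of $W$ satisfy $\sum|k|^2|W_k|^2/K_k<\infty$, with the convention $0/0=0$.

\emph{(c)} When $E=0$, local costs such as $\int\rho\log\rho$ are allowed.
\end{rmk}

\begin{prop}[Existence of optimal pairs]
Let $\Phi$ be narrowly lower semicontinuous, and let $E[\mu]=b*\rho$ with $b$ odd, bounded and continuous away from $0$. If $(\Pc)$ has an admissible pair, then it has an optimal one.
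\end{prop}

\begin{proof}
Along a minimizing sequence, $\Ex\int|\dot V|^2$ is bounded. Up to a subsequence, the lifts converge in law to a process with $\dot X=V$ and laws $\mu_t$, and $u^n\mu^n$ converges weakly to some $u\mu$. The cost is lower semicontinuous under these convergences. Tested against a smooth compactly supported field $\chi$, the interaction term reads
\[
\frac12\int_0^T\!\!\iint\big(\chi(t,x,v)-\chi(t,x',v')\big)\cdot b(x-x')\dd\mu_t^n\dd\mu_t^n\dd t .
\]
The integrand is bounded, and continuous outside $\{x=x',\,v\ne v'\}$. Two $C^1$ paths meet with different velocities only at isolated times, so this set is negligible for $\mu_t\otimes\mu_t\dd t$. We can therefore pass to the limit in the equation.
\end{proof}

This covers the examples above when $W$ is even. We define the \emph{action} of a kinetic curve by
\[
e(s,t)=\int_s^t\big(\|a_r\|_{L^2(\mu_r)}^2+F(\rho_r)\big)\dd r .
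\]
Every kinetic curve of finite action comes from an admissible pair, with $u=a-E[\mu]$. By (H), its cost on $[s,t]$ lies between $e(s,t)/(4\Lambda)$ and $2\Lambda e(s,t)$. Consequently, a pair that is optimal for $(\Pc)$ satisfies
\begin{equation}\label{eq:quasi}
e(s,T)\le 8\Lambda^2\,e'(s,T)
\end{equation}
whenever $e'$ is the action of a kinetic curve on $[s,T]$ starting from $\mu_s$. If the pair is only optimal among those with the same endpoints, the analogous inequality holds on any subinterval, against curves with the same two endpoints.

\section{Global turnpike theorems}\label{sec:global}

In this section, we first estimate the action spent away from the ends of the time interval. We then convert this into a pointwise estimate, and show that neither can be improved.

\subsection{Decay of the remaining cost}

\begin{thm}[Cubic turnpike estimate for arbitrary data]\label{thm:cubic}
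Under Hypotheses \emph{(H)}, there is $C=C(d,\Lambda)$ with the following properties.
\begin{enumerate}
\item[$(a)$] For every $\mu^0\in\Pc_2(\Xc)$, every $T>0$ and every optimal pair for $(\Pc)$,
\[
e(t,T)\le\frac{C}{t^3}\qquad\text{and}\qquad W_2(g_t,g_T)\le\frac Ct\qquad\text{for }0<t\le T .
\]
\item[$(b)$] If an admissible pair minimizes $J$ among those with the same $\mu_0$ and $\mu_T$, then
\[
e(t,T-t)\le\frac{C}{t^3}+\frac CT\Big(1+e(0,T)+W_2^2(g_0,g_T)\Big)\qquad\text{for }0<t\le T/2 .
\]
\end{enumerate}
\end{thm}

Item $(b)$ applies when any terminal cost or constraint is added to $(\Pc)$. A term of order $1/T$ is then needed, by \eqref{eq:g}, whenever the velocity distribution has to travel a fixed distance in the middle of the interval.

\begin{lem}[Homogenization by a vertical perturbation]\label{lem:vert}
Let $(\mu,a)$ be a kinetic curve on $[s,s']$. There is a kinetic curve from $\mu_s$ to $\m\otimes g_{s'}$ whose action is at most $e(s,s')+4\pi^2d\,(s'-s)^{-3}$. There is also one from $\m\otimes g_s$ to $\mu_{s'}$ with the same bound.
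\end{lem}

\begin{proof}
Take a lift $(X,V)$ and an independent variable $\Theta$, uniform on $[-\pi,\pi]^d$. Set
\[
\chi(t)=3\Big(\frac{t-s}{s'-s}\Big)^2-2\Big(\frac{t-s}{s'-s}\Big)^3,\qquad
X'=X+\chi\Theta,\qquad V'=V+\dot\chi\Theta .
\]
Since $\dot\chi$ vanishes at both ends, the new process has law $\mu_s$ at time $s$ and $\m\otimes g_{s'}$ at time $s'$. The law of $X_t'$ is an average of translates of $\rho_t$, so $F(\rho_t')\le F(\rho_t)$ by Jensen's inequality. Since $\Theta$ is centred and independent,
\[
\Ex|\dot V'_t|^2=\Ex|\dot V_t|^2+\tfrac13\pi^2d\,\ddot\chi(t)^2,
\qquad\text{and}\qquad \int_s^{s'}\ddot\chi^2=12(s'-s)^{-3}.
\]
For the second claim, replace $\chi$ by $1-\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
$(a)$ Let $\omega(t)=e(t,T)$ and $s<s'\le T$. Follow the curve of Lemma \ref{lem:vert} on $[s,s']$, and then stay at $\m\otimes g_{s'}$, which has zero action. By \eqref{eq:quasi},
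\[
\omega(s)\le8\Lambda^2\big(\omega(s)-\omega(s')+4\pi^2d\,(s'-s)^{-3}\big).
\]
With $\vartheta=1-1/(8\Lambda^2)$, this reads
\begin{equation}\label{eq:hole}
\omega(s')\le\vartheta\,\omega(s)+4\pi^2d\,(s'-s)^{-3}.
\end{equation}
Fix $q\in(\vartheta^{1/3},1)$ and iterate along the times $q^it$. Since $\omega(0)<\infty$, we get
\[
\omega(t)\le\frac{4\pi^2d}{(1-q)^3t^3}\sum_{i\ge0}(\vartheta q^{-3})^i=\frac C{t^3}.
\]
Then \eqref{eq:g} and the Cauchy--Schwarz inequality on dyadic intervals give
\[
W_2(g_t,g_T)\le\sum_{i\ge0,\ 2^it\le T}\big(2^it\,\omega(2^it)\big)^{1/2}\le C/t .
\]

$(b)$ Now let $\omega(t)=e(t,T-t)$ and $\Delta_t=\sup_{s\le t}W_2(g_s,g_{T-s})$. For $s<s'\le t\le T/4$, use the two curves of Lemma \ref{lem:vert} on $[s,s']$ and $[T-s',T-s]$. In between, follow the product of $\m$ with a $W_2$-geodesic from $g_{s'}$ to $g_{T-s'}$, whose action is at most $2\Delta_t^2/T$. We obtain \eqref{eq:hole} with this additional term, so that $\omega(t)\le C(t^{-3}+\Delta_t^2/T)$. By \eqref{eq:g},
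\begin{align*}
\Delta_t&\le W_2(g_0,g_T)+2e(0,T)^{1/2}+2\sum_{1\le2^i\le t}\big(2^i\omega(2^i)\big)^{1/2}\\
&\le W_2(g_0,g_T)+2e(0,T)^{1/2}+C+C(t/T)^{1/2}\Delta_t .
\end{align*}
The last term is absorbed when $t\le c_0T$, for a small $c_0=c_0(d,\Lambda)$. This proves the claim for such $t$, and the remaining values follow because $\omega$ is nonincreasing.
\end{proof}

\subsection{Turnpike in Wasserstein distance}

The cost only sees the spatial density. We now show that the optimal state nevertheless becomes homogeneous in phase space. For $k\in\Z^d\setminus\{0\}$, let $\pi^k(x,v)=(k\cdot x,k\cdot v)\in\T\times\R$. When $d=k=1$, this is the identity.

\begin{thm}[Landau damping for arbitrary data]\label{thm:W1}
Assume \emph{(H)} and $F\ge c\|\cdot\|_{\dot H^{-1}}^2$ for some $c>0$. There is $C=C(d,\Lambda,c)$ such that every optimal pair for $(\Pc)$ satisfies, with $\bar\mu=\m\otimes g_T$,
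\[
W_1\big(\pi^k_\sharp\mu_t,\pi^k_\sharp\bar\mu\big)\le C|k|^2\big(1+\Var(g_T)\big)\Big(\frac1t+\frac1{T-t}\Big)
\]
for all $k\ne0$ and $0<t<T$. Moreover, $\Var(g_T)\le C(1+\Var(g_0)+\sup F)$. In particular, for the Vlasov--Poisson problem of Remark \ref{rmk:ex}$(a)$ and every $\mu^0\in\Pc_2(\T\times\R)$,
\[
W_1(\mu_t,\bar\mu)\le C\big(1+\Var(g_0)\big)\Big(\frac1t+\frac1{T-t}\Big)
\]
with a universal constant $C$.
\end{thm}

The proof rests on an observability inequality which holds for all kinetic curves, optimal or not.

\begin{lem}[Observability from the spatial density]\label{lem:obs}
Let $d=1$ and $\tau\ge1$, and let $(\mu,a)$ be a kinetic curve on $[t-\tau,t+\tau]$. Then, for a universal constant $C$,
\[
W_1(\mu_t,\m\otimes g_t)\le C\,\frac{1+\Var(g_t)}\tau+C(\tau\mathcal E)^{1/2},\qquad
\mathcal E:=\int_{t-\tau}^{t+\tau}\big(\|a_s\|^2_{L^2(\mu_s)}+\|\rho_s\|_{\dot H^{-1}}^2\big)\dd s .
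\]
\end{lem}

\begin{proof}
By Kantorovich duality, and after subtracting from the test function its average in $x$, it suffices to bound $\int\chi\dd\mu_t$ for a $2$-Lipschitz function $\chi$ with zero average in $x$.

\medskip\noindent\textit{Step 1 -- Truncation of the test function.}
Take a smooth Littlewood--Paley decomposition $\chi=\sum_p\chi_p$ in $x$, where $p=1,2,4,\dots$ and $\chi_p$ has frequencies $p/2\le|k|\le2p$. Then $|\chi_p|\le C/p$ and $|\partial_v\chi_p|\le C$. The terms with $p>\tau$ contribute at most $C/\tau$. For $p\le\tau$, set
\[
R_p=(\tau/p)^{3/4},\qquad q_p=\tau p^{1/2}/4 .
\]
Multiply $\chi_p$ by a smooth cutoff in $v$ that equals $1$ within distance $R_p$ of the mean of $g_t$, and $0$ beyond distance $2R_p$. Then apply a smooth low-pass filter in $v$ that keeps the frequencies $|\eta|\le q_p$ and removes those with $|\eta|\ge2q_p$. Call the result $\tilde\chi_p$. By Chebyshev's inequality and the Lipschitz bound in $v$,
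\[
\sum_{p\le\tau}\int|\chi_p-\tilde\chi_p|\dd\mu_t\le C\sum_{p\le\tau}\Big(\frac{\Var(g_t)}{pR_p^2}+\frac1{q_p}\Big)\le C\,\frac{1+\Var(g_t)}\tau .
\]
Moreover $\|\tilde\chi_p\|_{L^2}\le CR_p^{1/2}/p$, and $|\eta/k|\le\tau$ on the spectrum of $\tilde\chi_p$.

Differentiating $r\mapsto\hat\mu_{t+r}(k,\eta-kr)$ and integrating from $0$ to $\eta/k$, we find
\begin{equation}\label{eq:duh}
\hat\mu_t(k,\eta)=\hat\rho_k(t+\eta/k)+i\int_0^{\eta/k}(\eta-kr)\,\widehat{(a\mu)}_{t+r}(k,\eta-kr)\dd r .
\end{equation}
We insert this in Parseval's formula for $\int\tilde\chi_p\dd\mu_t$ and estimate the two terms.

\medskip\noindent\textit{Step 2 -- The density term.}
By the Cauchy--Schwarz inequality, the first term of \eqref{eq:duh} contributes at most
\[
C\|\tilde\chi_p\|_{L^2}\Big(\sum_{0<|k|\le2p}|k|\int_{t-\tau}^{t+\tau}|\hat\rho_k(s)|^2\dd s\Big)^{1/2}
\le C(R_p\,p\,\mathcal E)^{1/2}=C\tau^{3/8}p^{1/8}\mathcal E^{1/2}.
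\]
The sum over dyadic $p\le\tau$ is at most $C(\tau\mathcal E)^{1/2}$.

\medskip\noindent\textit{Step 3 -- The acceleration term.}
Decompose $\tilde\chi_p=\sum_q\chi_{p,q}$ in $v$, where $q=2^{-i}q_p$ for $i\ge0$ and $\chi_{p,q}$ has frequencies $q/2\le|\eta|\le2q$. Then $|\chi_{p,q}|\le C/q$. The time $r$ lies strictly between $0$ and $\eta/k$ exactly when $kr(\eta-kr)>0$. Hence $\chi_{p,q}$ contributes to the second term at most
\[
\int_{|r|\le4q/p}\|a_{t+r}\|_{L^2(\mu_{t+r})}\,\|M_r\chi_{p,q}\|_\infty\dd r ,
\]
where $M_r$ is the Fourier multiplier with symbol $(\eta-kr)\mathbf 1_{\{kr(\eta-kr)>0\}}$.

Where this symbol is nonzero, $|\eta-kr|\le|\eta|$. On the spectrum of $\chi_{p,q}$, it therefore equals
\[
q\sum_\pm b_0(\pm k/p)\,b_\pm\big((\eta-kr)/q\big).
\]
Here $b_0\in C_c^\infty(0,\infty)$ equals $1$ on $[1/2,2]$, and $b_\pm(y)$ is $y\mathbf 1_{\{\pm ry>0\}}$ times a fixed smooth cutoff equal to $1$ on $[-2,2]$. These functions belong to $H^1(\R)$, so they are Fourier transforms of integrable functions. Each factor thus acts as a convolution along a line with a measure of bounded mass, and $\|M_r\chi_{p,q}\|_\infty\le C$. The total contribution is at most
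\[
C\sum_p\sum_{q\le q_p}(q/p)^{1/2}\mathcal E^{1/2}\le C\sum_pp^{-1/4}(\tau\mathcal E)^{1/2}\le C(\tau\mathcal E)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W1}]
Let $\tau=\frac12\min(t,T-t)$. By Theorem \ref{thm:cubic}$(a)$, we may replace $\bar\mu$ by $\m\otimes g_t$. If $\tau<1$, it is enough to note that the distance is then at most $\pi$. Otherwise, apply Lemma \ref{lem:obs} to the kinetic curve defined by $(k\cdot X,k\cdot V)$. Its density has Fourier coefficients $(\hat\rho_{jk})_{j\in\Z}$, so $\mathcal E\le C|k|^2e(t/2,T)\le C|k|^2\tau^{-3}$. Its velocity variance at time $t$ is at most $C|k|^2(1+\Var(g_T))$. This gives the main estimate.

Next, compare the optimal pair with free transport, homogenized on $[0,1]$ by Lemma \ref{lem:vert} if $T\ge1$. This gives $e(0,T)\le C(1+\sup F)$. By \eqref{eq:g} and Theorem \ref{thm:cubic}$(a)$, $W_2(g_0,g_T)\le e(0,T)^{1/2}+C$, which bounds $\Var(g_T)$. Finally, $\|\rho\|_{\dot H^{-1}}^2\le\pi^2/3$ when $d=1$.
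\end{proof}

\begin{rmk}[On the role of projections]\label{rmk:beams}
When $d\ge2$, the measure $\frac12\sum_\pm(1\pm\cos x_1)\m\otimes\delta_{\pm e_2}$ is stationary under free transport and has uniform spatial density. It is thus an optimal trajectory of zero cost, and it is not homogeneous. So the projections cannot be removed from Theorem \ref{thm:W1}.
\end{rmk}

\subsection{Sharpness of the rates}

Both rates are attained by data that would produce a single late echo under free transport.

\begin{prop}[Lower bounds]\label{prop:sharp}
Assume \emph{(H)} and $F(\rho)\ge c|\hat\rho_k|^2$ for some $k\ne0$ and $c>0$. Let $g$ be a Schwartz probability density with $\hat g$ supported in the ball of radius $b$ about $0$. Consider the initial densities
\[
f^{0,\tau}(x,v)=g(v)\big(1+\cos(k\cdot(x+\tau v))\big),
\]
which converge to $\m\otimes g$ in $W_2$ as $\tau\to\infty$. There are $\delta,c'>0$ such that the following holds for every optimal pair and every homogeneous state $\bar\mu$.
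\begin{enumerate}
\item[$(a)$] If $\tau$ is large and $T\ge2\tau$, then $e(t,T)\ge c't^{-3}$ and $W_1(\pi^k_\sharp\mu_t,\pi^k_\sharp\bar\mu)\ge c'/t$ at time $t=\delta\tau$.
\item[$(b)$] If $\tau=T+b$, then $W_1(\pi^k_\sharp\mu_t,\pi^k_\sharp\bar\mu)\ge c'/(1+T-t)$ for all $t\in[0,T]$.
\end{enumerate}
\end{prop}

\begin{proof}
The data converge narrowly and have the same velocity marginal, so they converge in $W_2$. Under free transport, the spatial density is uniform for $t\le\tau-b$, and its $k$-th coefficient is $\frac12\hat g((t-\tau)k)$. The function $\chi_t=\cos(k\cdot(x+(\tau-t)v))$ has zero integral against $\bar\mu$, and is $\langle\tau-t\rangle$-Lipschitz as a function of $\pi^k(x,v)$. For $t\le\tau$, a lift gives
\begin{equation}\label{eq:test}
\int\chi_t\dd\mu_t\ge\frac12-|k|\tau\int_0^t\|a_s\|_{L^2(\mu_s)}\dd s .
\end{equation}
In case $(b)$, free transport has zero cost. Hence $a=0$, and \eqref{eq:test} gives the claim.

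In case $(a)$, applying Lemma \ref{lem:vert} to free transport on $[0,\tau-b]$ gives $e(0,T)\le C\tau^{-3}$. Thus $\tau\int_0^{\delta\tau}\|a_s\|\dd s\le C\delta^{1/2}$, and \eqref{eq:test} yields the bound on $W_1$ for small $\delta$. Moreover, for $t\le2\tau$,
\[
\big|\hat\rho_k(t)-\tfrac12\hat g((t-\tau)k)\big|\le2|k|\tau\int_0^{2\tau}\|a_s\|\dd s
\le C\delta^{1/2}+C\big(\tau^3e(\delta\tau,T)\big)^{1/2}.
\]
If the right-hand side were below $1/8$, we would have $|\hat\rho_k|\ge1/8$ on an interval of fixed length around $\tau$. For large $\tau$, this contradicts $e(0,T)\le C\tau^{-3}$. Choosing $C\delta^{1/2}\le1/16$ concludes the proof.
\end{proof}

Such densities $g$ are dense in $\Pc_2(\R^d)$. Under the assumptions of the proposition, an exponential estimate that is uniform on a $W_2$-neighbourhood, as in \cite{BCST}, therefore fails near every homogeneous state as soon as optimal pairs exist.

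\section{An H-theorem for optimal trajectories}\label{sec:H}

We now use vertical perturbations of infinitesimal size. Let $\Hc(\mu)=\int f\log f$ if $\mu$ has a density $f$, and $\Hc(\mu)=+\infty$ otherwise. When $F(\rho)<\infty$, set
\[
\mathcal I(\rho)=\liminf_{\eps\to0^+}\frac{F(\rho)-F(e^{\eps\Delta}\rho)}\eps\ \ge0 .
\]
For $F=\frac12\|\cdot\|_K^2$, one has $\mathcal I(\rho)=\|\nabla\rho\|_K^2\ge2F(\rho)$.

\begin{thm}[Entropy dissipation]\label{thm:H}
Assume \emph{(H)} with $E=0$ and $\Phi(\mu)=F(\rho)$. Along every optimal pair for $(\Pc)$, the function $t\mapsto\Hc(\mu_t)$ is nonincreasing, and
\[
\Hc(\mu_T)+\frac13\int_0^Tt^3\,\mathcal I(\rho_t)\dd t\le\Hc(\mu^0).
\]
\end{thm}

\begin{proof}
Fix $t_1<t_2$ with $\Hc(\mu_{t_1})<\infty$, and a lift $(X,V)$. Let $B$ be an independent Brownian motion that vanishes up to $t_1$ and is stopped at $t_2$. Let $\mu_t^\eps$ be the law of
\[
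\Big(X_t+\sqrt{2\eps}\int_0^tB_s\dd s,\ V_t+\sqrt{2\eps}\,B_t\Big).
\]
Outside $[t_1,t_2]$, this is a kinetic curve whose running cost does not exceed that of $(\mu,u)$. On $[t_1,t_2]$, its spatial density is $e^{\eps(t-t_1)^3\Delta/3}\rho_t$. We claim that it is a kinetic curve there too, for a control $u^\eps$ such that
\begin{equation}\label{eq:ent}
\frac12\int_{t_1}^{t_2}\|u^\eps_t\|_{L^2(\mu^\eps_t)}^2\dd t+\eps\Hc(\mu^\eps_{t_2})
\le\frac12\int_{t_1}^{t_2}\|u_t\|_{L^2(\mu_t)}^2\dd t+\eps\Hc(\mu_{t_1}).
\end{equation}

To prove this, add $\delta(G_1+(t-t_1)G_2,G_2)$ to the process, where $G_1,G_2$ are independent standard Gaussian vectors. The resulting law has a smooth positive density $f_t$, whose Fisher information is bounded on $[t_1,t_2]$. By It\^o's formula,
\[
\partial_tf+v\cdot\nabla_xf+\Div_v(\tilde uf)=\eps\Delta_vf ,
\]
where $\tilde u_t$ is a conditional expectation of $u_t(X_t,V_t)$. So $f$ is a kinetic curve for the control $u'=\tilde u-\eps\nabla_v\log f$. The chain rule for the entropy along curves with bounded Fisher information \cite[Chapter 10]{AGS} gives $\frac{\mathrm d}{\mathrm dt}\Hc(f_t)=\int u'\cdot\nabla_vf$. Expanding $|\tilde u|^2=|u'+\eps\nabla_v\log f|^2$, we obtain
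\[
\tfrac12\|u'_t\|^2_{L^2(f_t)}+\eps\frac{\mathrm d}{\mathrm dt}\Hc(f_t)\le\tfrac12\|\tilde u_t\|_{L^2(f_t)}^2\le\tfrac12\|u_t\|^2_{L^2(\mu_t)} .
\]
Integrate in time and use $\Hc(f_{t_1})\le\Hc(\mu_{t_1})$. As $\delta\to0$, $f_t\to\mu_t^\eps$ in $W_2$, uniformly in time. Both the control cost and the entropy are lower semicontinuous, and \eqref{eq:ent} follows.

The pair $(\mu^\eps,u^\eps)$ is thus admissible and starts from $\mu^0$. By optimality and \eqref{eq:ent},
\[
\Hc(\mu^\eps_{t_2})+\int_{t_1}^{t_2}\frac{F(\rho_t)-F(e^{\eps(t-t_1)^3\Delta/3}\rho_t)}\eps\dd t\le\Hc(\mu_{t_1}).
\]
The integrand is nonnegative. Letting $\eps\to0$ and using Fatou's lemma proves both claims.
\end{proof}

For data of finite entropy, the state $\m\otimes g_T$ therefore has a density, and the beams of Remark \ref{rmk:beams} cannot form.

\begin{cor}[Averaged turnpike in the full phase space]\label{cor:mean}
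In the setting of Theorem \ref{thm:H}, let $\Hc(\mu^0)<\infty$ and $T\ge2$. Then, in any dimension,
\[
\int_0^Tt^3\,\mathcal I(\rho_t)\dd t\le C\qquad\text{and}\qquad
\frac1T\int_0^T\ds(\mu_t,\m\otimes g_T)^2\dd t\le\frac C{\log T}.
\]
The constant depends only on $d$ and on upper bounds for $\Hc(\mu^0)$, the second moment of $g_0$ and the optimal cost.
\end{cor}

\begin{proof}
By \eqref{eq:g} and Theorem \ref{thm:cubic}$(a)$, the second moments of $g_t$ are bounded. Hence $\Hc(\mu_T)\ge-C$, which gives the first estimate. By Theorem \ref{thm:H}, the relative entropy of $g_t$ with respect to the standard Gaussian measure $\mathcal N$ is also bounded. It follows that $g_t(S)\le C/\log(1/\mathcal N(S))$ for Borel sets $S$.

We may assume that $T$ is large. Split $[T^{3/4},T]$ into intervals $[t,t+\tau]$ with $\tau$ comparable to $T^{1/2}$. For $0\le s\le\tau$, Theorem \ref{thm:cubic}$(a)$ gives
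\[
|\hat\mu_{t+s}(k,\eta)-\hat\mu_t(k,\eta+sk)|\le C(|k|\tau+|\eta|)\tau^{1/2}t^{-3/2}\le C(|k|+|\eta|)T^{-3/8}.
\]
For $k\ne0$, expanding the square and integrating in $s$ gives
\[
\frac1\tau\int_0^\tau|\hat\mu_t(k,\eta+sk)|^2\dd s
\le\iint\min\Big(1,\frac2{\tau|k\cdot(v-v')|}\Big)\dd g_t(v)\dd g_t(v')\le\frac2{\tau^{1/2}}+\frac C{\log\tau}.
\]
Here we used that the slab $\{v:|k\cdot(v-v')|\le\tau^{-1/2}\}$ has Gaussian measure at most $\tau^{-1/2}$. The modes with $k=0$ are controlled by $W_2(g_t,g_T)\le C/t$. Summing over modes and intervals concludes the proof, since $[0,T^{3/4}]$ contributes at most $CT^{-1/4}$ to the average.
\end{proof}

\section{An exponential turnpike theorem}\label{sec:exp}

The data of Proposition \ref{prop:sharp} oscillate at fine scales in velocity. We now show that an exponential rate is recovered for analytic data.

\begin{hypA}
There are $r\in(0,1]$ and $M\ge1$ such that the following holds.
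\begin{enumerate}
\item[$(i)$] $\Phi(\mu)=\frac12\|\rho\|_K^2$ and $E[\mu]=E[\rho]:=-\nabla W*\rho$. The coefficients $K_k$ and $W_k$ are real and even in $k$, with $0\le K_k\le Me^{-4r|k|}$ and $W_k^2\le Me^{-4r|k|}K_k$ for $k\neq0$.
\item[$(ii)$] The measure $\mu^0\in\Pc_2(\Xc)$ has a positive density $f^0$. Its logarithm extends holomorphically to $\{|\im(x,v)|<r\}$, with $|\nabla\log f^0|\le M$ there.
\end{enumerate}
\end{hypA}

\begin{thm}[Exponential turnpike by phase mixing]\label{thm:exp}
Under Hypotheses \emph{(A)}, there are $\eps,\lambda,C>0$, depending only on $(d,r,M)$, with the following property. Suppose that $W_2(\mu^0,\m\otimes g)\le\eps$ for some $g\in\Pc_2(\R^d)$. Then $(\Pc)$ has a unique optimal pair for every $T>0$, and there is a homogeneous state $\bar\mu$, independent of $T$, such that
\[
\ds(\mu_t,\bar\mu)+\|\rho_t\|_K+\|u_t\|_\infty\le Ce^{-\lambda t/2}\qquad\text{for all }t\in[0,T].
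\]
\end{thm}

\begin{rmk}[Scope of Hypotheses (A)]
The force may have either sign and any size, so the homogeneous state may be unstable without control. Item $(ii)$ allows exponential and polynomial tails, but excludes Gaussian ones.
\end{rmk}

We will construct a solution of the optimality system and then verify that it is optimal. With $\Ts=\partial_t+v\cdot\nabla_x$, $u=-\nabla_v\phi$ and $a=E+u$, the system consists of the equations
\begin{equation}\label{eq:sys}
\Ts\phi=E\cdot u+\tfrac12u\cdot u-\psi,\quad\phi_T=0,\qquad\quad
\Ts f+\Div_v(af)=0,\quad f_0=f^0 .
\end{equation}
The fields $E(t,x)$ and $\psi(t,x)$ have mean zero, and are coupled to $\rho$ and $j=\int uf\dd v$ by
\begin{equation}\label{eq:coup}
\hat E_k=-ikW_k\hat\rho_k,\qquad\hat\psi_k=K_k\hat\rho_k-iW_k\,k\cdot\hat j_k .
\end{equation}
The vector fields $Z=(\nabla_x,\nabla_v+t\nabla_x)$ commute with each other, with $\Ts$ and with $\nabla_v$. They are the coordinate derivatives in the variables $(x-tv,v)$.

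Fix $n=13$ and $N=2n$. The parameters $\lambda,\delta>0$ will be small. Until they are fixed in Proposition \ref{prop:apriori}, constants depend only on $(d,r,M)$. Let $\mathcal Y$ be the real Banach space of families $y_k=(y_k^1,y_k^2):[0,T]\to\mathbb C\times\mathbb C^d$, $k\ne0$, with $y_{-k}=\bar y_k$ and
\[
\|y\|_{\mathcal Y}=\sup_{k\ne0}\big\|(|k|\jt)^{N-2}e^{\lambda|k|t}y_k\big\|_{L^2(0,T)}<\infty .
\]
To $y\in\mathcal Y$ we associate the fields
\begin{equation}\label{eq:fields}
\hat E_k=-ikW_kK_k^{-1/2}y_k^1,\qquad\hat\psi_k=K_k^{1/2}y_k^1-iW_kK_k^{-1/2}\,k\cdot y_k^2 ,
\end{equation}
which are set to zero when $K_k=0$. Since $|\hat E_k|+|\hat\psi_k|\le C|k|e^{-2r|k|}|y_k|$ and $N-2=(n+1)+10$, the bound $\|y\|_{\mathcal Y}\le\delta$ implies
\[
\|\jt^{10}\kappa_0\|_{L^2}\le C\delta,\qquad\text{where}\quad
\kappa_0(t):=\sum_{|\alpha|\le n+1}\ \sup_{|\im x|\le\lambda t+r}|Z^\alpha(E,\psi)| .
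\]
We set $\kappa=\kappa_0+\delta\jt^{-6}$, so that $\|\jt^5\kappa\|_{L^2}\le C\delta$.

We solve the characteristics of \eqref{eq:sys} backwards from time $T$. In terms of $\Gamma=(X-tV,V)$ and $P=(P^1,P^2)=Z\phi$, so that $u=tP^1-P^2$, they read
\begin{equation}\label{eq:char}
\dot\Gamma=(-ta,a),\qquad\dot P=ZE\cdot u-Z\psi,\qquad\Gamma_T=\zeta=(z,w),\qquad P_T=0 .
\end{equation}
We write $\partial$ for derivatives in $\zeta$, and set $Y=X-z-tw$.

\begin{lem}[Characteristics]\label{lem:char}
Let $\lambda,\delta$ be small and $\|y\|_{\mathcal Y}\le\delta$. Then \eqref{eq:char} has a solution that is holomorphic on $\mathcal U=\{|\im z|<r/4,\ |\im w|<\lambda+r/(4\langle T\rangle)\}$, and on this set
\begin{equation}\label{eq:low}
\|\Gamma_t-\mathrm{Id}\|_{C^n}+\|P_t\|_{C^n}+\|u_t\|_{C^n}\le C\delta\jt^{-6},\qquad
\|Y_t\|_{C^n}\le C\delta\jt^{-5}\le r/4 .
\end{equation}
For real $\zeta$, these bounds improve by a factor $e^{-\lambda t}$. System \eqref{eq:sys} has a solution, whose density is given along characteristics by
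\[
f=h/\det\partial\Gamma_t,\qquad h:=(f^0\circ\Gamma_0)\det\partial\Gamma_0 .
\]
The derivatives of $\log h$ of orders $1$ to $n-1$ are bounded by $C$ on $\mathcal U$, and
\begin{equation}\label{eq:four}
|\hat h(k,\eta)|\le Ce^{-\lambda|\eta|},\qquad|\hat\rho_k(t)|+|\hat j_k(t)|\le Ce^{r|k|/4-\lambda|k|t}.
\end{equation}
\end{lem}

\begin{proof}
As long as $|Y|\le r/4$, we have $|\im X|\le\lambda t+r$. Hence $|\dot P|\le C\kappa_0(1+\jt|P|)$ and $|\dot\Gamma|\le C\jt\kappa_0+C\jt^2|P|$. By Gr\"onwall's lemma,
\[
|P_t|\le C\int_t^T\kappa_0,\qquad|\Gamma_t-\zeta|\le C\int_t^T\langle s\rangle^3\kappa_0(s)\dd s\le C\delta\jt^{-6}.
\]
So the solution exists on $[0,T]$ for small $\delta$. Now differentiate \eqref{eq:char} $i$ times, by induction on $i\le n$. The same bounds follow for $\partial^iP$ and $\partial^i(\Gamma-\mathrm{Id})$, with the extra factor $1+\sup_t|\partial^i\Gamma_t|$, and this factor is bounded by absorption when $\delta$ is small. For real $\zeta$, the supremum defining $\kappa_0$ can be restricted to real $x$, which gains $e^{-\lambda t}$.

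Each $\Gamma_t$ is $C^1$-close to the identity, and is thus a diffeomorphism of $\Xc$. The method of characteristics then gives $\phi$ and $f$. The bounds on $\log h$ follow from \eqref{eq:low}, (A)$(ii)$ and Cauchy's estimates. They imply $|h(z,w+i\xi)|\le Ch(z,w)$ for real $(z,w)$ and $|\xi|\le\lambda$. Shifting the contour in $w$ in the definition of $\hat h$, and in $(\hat\rho_k,\hat j_k)=\int e^{-ik\cdot X}(1,u)h\dd\zeta$, gives \eqref{eq:four}.
\end{proof}

We call $(\phi,f)$ a \emph{$\delta$-small extremal} for kernels $(K,W)$ satisfying (A)$(i)$ if it is produced by Lemma \ref{lem:char} and satisfies \eqref{eq:coup}. These kernels may differ from the ones used in \eqref{eq:fields}.

\begin{lem}[Small extremals are global minimizers]\label{lem:verif}
If $\delta$ is small, a $\delta$-small extremal defines the unique optimal pair $(\mu,u)$ for its kernels. More precisely, let $(\mu',u')$ be admissible with $\mu'_0=\mu^0$, and set
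\[
\mathcal D^2=\int_0^T\big(\|u'_t-u_t\|^2_{L^2(\mu'_t)}+\|\rho'_t-\rho_t\|_K^2\big)\dd t .
\]
Then $J(\mu',u')-J(\mu,u)\ge\mathcal D^2/4$ and $W_2(g_t',g_t)\le C\jt^{3/2}\mathcal D$.
\end{lem}

\begin{proof}
Let $\sigma=\rho'-\rho$. By \eqref{eq:coup}, $\int\psi\dd\sigma=\langle\rho,\sigma\rangle_K-\int E[\sigma]\cdot u\dd\mu$. Integrating the derivative of $\phi$ along lifts of both pairs, we obtain
\begin{equation}\label{eq:gap}
J(\mu',u')-J(\mu,u)=\tfrac12\mathcal D^2-\int_0^T\!\!\int E[\sigma_t]\cdot u_t\dd(\mu_t'-\mu_t)\dd t .
\end{equation}
Couple a lift of $\mu'$ with the characteristic of $\mu$ that has the same initial point. Let $\Delta(t)$ be their $L^2$ distance in the variables $(x-tv,v)$. We have $|Za|\le C\kappa$ and $\|E[\sigma]\|_{C^1}\le C\|\sigma\|_K$, so
\[
\dot\Delta\le C\jt\big(\kappa\Delta+\|\sigma\|_K+\|u'-u\|_{L^2(\mu')}\big).
\]
Hence $\Delta\le C\jt^{3/2}\mathcal D$. Moreover $|Z(E[\sigma]\cdot u)|\le C\jt\kappa\|\sigma\|_K$. The last term of \eqref{eq:gap} is therefore bounded by $C\|\jt^{5/2}\kappa\|_{L^2}\mathcal D^2\le\mathcal D^2/4$. If $\mathcal D=0$, then $\Delta=0$ and the two pairs coincide.
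\end{proof}

\begin{prop}[A priori estimate]\label{prop:apriori}
One can fix $\lambda,\delta>0$, depending only on $(d,r,M)$, so that every $\delta$-small extremal of cost at most $1$ satisfies
\[
\sup_{k\ne0}\big\|(|k|\jt)^{N-1}e^{\lambda|k|t}K_k^{1/2}(\hat\rho_k,\hat j_k)\big\|_{L^2(0,T)}\le C .
\]
\end{prop}

This gains one power of $|k|\jt$ over the norm of $\mathcal Y$. The proof is given in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\textit{Step 1 -- Construction of the optimal pair.}
For $\|y\|_{\mathcal Y}\le\delta$, let $\mathcal T(y)_k=K_k^{1/2}(\hat\rho_k,\hat j_k)$, where $\rho$ and $j$ are given by Lemma \ref{lem:char}. For fixed $T$, each component depends continuously on $y$ in $L^2(0,T)$, and is bounded in $H^1(0,T)$. By \eqref{eq:four}, the weighted norms of the components decay exponentially in $k$. So $\mathcal T$ is continuous and compact.

Suppose that $y=\theta\mathcal T(y)$ with $\theta\in(0,1]$. The associated solution is a $\delta$-small extremal for the kernels $(\theta K,\theta W)$, which satisfy (A)$(i)$ with the same constants. By Lemma \ref{lem:verif}, its cost $J$ is at most that of free transport, which is obtained with the control $-E$. For $k\ne0$, the coefficient $|\hat f^0(k,tk)|$ is at most $|k|\jt\eps$ by assumption, and at most $Ce^{-rt/2}$ by analyticity. Therefore
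\[
J\le C\int_0^\infty\sum_{k\ne0}K_k|\hat f^0(k,tk)|^2\dd t\le C\eps ,
\]
and $\|y_k\|_{L^2}\le CJ^{1/2}\le C\eps^{1/2}$. We use this bound where $|k|\jt\le L$, and Proposition \ref{prop:apriori} elsewhere. This gives $\|y\|_{\mathcal Y}\le C_L\eps^{1/2}+C/L$, which is less than $\delta$ if we choose $L$ large and then $\eps$ small. By the Leray--Schauder theorem, $\mathcal T$ has a fixed point. By Lemma \ref{lem:verif}, it gives the unique optimal pair.

\medskip\noindent\textit{Step 2 -- Exponential estimates.}
Lemma \ref{lem:char} gives $\|\rho_t\|_K+\|u_t\|_\infty\le Ce^{-\lambda t}$, $W_2(g_t,g_T)\le Ce^{-\lambda t}$ and
\[
|\hat\mu_t(k,\eta)-\hat h(k,\eta+tk)|\le C(|k|+|\eta|)e^{-\lambda t}.
\]
The velocity marginal of $h$ is $g_T$, so \eqref{eq:four} yields $\ds(\mu_t,\m\otimes g_T)\le Ce^{-\lambda t}$.

It remains to remove the dependence on the horizon, which we now indicate by a superscript. By \eqref{eq:four}, extending $\mu^T$ by free transport after time $T$ costs at most $Ce^{-2\lambda T}$. For $T'>T$, the restriction of $\mu^{T'}$ to $[0,T]$ is thus optimal up to this amount. Lemma \ref{lem:verif} gives $W_2(g_T^{T'},g_T^T)\le C\langle T\rangle^{3/2}e^{-\lambda T}$, and hence $W_2(g_{T'}^{T'},g_T^T)\le Ce^{-\lambda T/2}$. So $g_T^T$ converges to some $\bar g$ at this rate, and we take $\bar\mu=\m\otimes\bar g$.
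\end{proof}

\section{Conclusion and perspectives}

For the kinetic problems considered here, the turnpike property holds from arbitrary data, towards states that satisfy only the divergence constraint. Its rate is set by the cost of a vertical perturbation that spreads each agent over the torus. Three questions are left open.
\begin{enumerate}
\item[$\diamond$] For the Coulomb force in dimension $d\ge2$, the electric energy does not dominate $\int|E|^2\dd\rho$, so Hypotheses (H) require a stronger cost. We do not know whether Theorem \ref{thm:cubic} holds with the electric energy alone.
\item[$\diamond$] Our proof of the H-theorem uses $E=0$. It would be interesting to include interaction forces, and to remove the time average from Corollary \ref{cor:mean}.
\item[$\diamond$] Lemma \ref{lem:vert} has a formal analogue in action--angle variables. This suggests similar rates near inhomogeneous steady states with integrable characteristics.
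\end{enumerate}

\appendix
\section{Proof of Proposition \ref{prop:apriori}}\label{app}

We carry out an energy estimate at order $N$ on a complex contour transported by the characteristics. Shifting the contour produces the exponential weight.

\medskip\noindent\textit{Step 1 -- Calculus on the contour.}
We regard all functions as functions of $(t,\zeta)$ by composing them with the characteristics. A dot denotes the time derivative at fixed $\zeta$, that is, $\Ts+a\cdot\nabla_v$. By \eqref{eq:low},
\begin{equation}\label{eq:Z}
Z=(\partial\Gamma_t)^{-\top}\partial=(I+c_t)\partial,\qquad\|c_t\|_{C^{n-1}}\le C\delta\jt^{-6},
\end{equation}
and $\nabla_v$ is the second block of $Z$ minus $t$ times the first. Let $\ell_\alpha=Z^\alpha f/f$. The functions $Z^\alpha\phi$ and $\ell_\alpha$ extend holomorphically to $\mathcal U$, and so do the equations they satisfy. Lemma \ref{lem:char} gives
\begin{equation}\label{eq:sup}
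|Z^\beta E|+|Z^\beta u|\le C\kappa\quad\text{for }|\beta|\le n,\qquad|\ell_\beta|\le C\quad\text{for }|\beta|\le n-1 .
\end{equation}

Fix $\xi\in\R^d$ with $|\xi|\le\lambda$, and let $\Sigma=\{\im z=0,\ \im w=\xi\}$. Set
\[
\av{G}=\int_\Sigma Gh\dd\zeta,\qquad\|G\|^2=\int_\Sigma|G|^2|h|\dd\zeta,\qquad
\|\sigma\|_{K,\xi}^2=\sum_{k\ne0}K_ke^{-2tk\cdot\xi}|\hat\sigma_k|^2 .
\]
On $\Sigma$ we have $\int|h|\le C$, $|\arg h|\le C\lambda$ and $|e^{ik\cdot X}|\le e^{-tk\cdot\xi+r|k|/4}$. For fixed $T$, Cauchy's estimates bound all derivatives of $\phi$ and $\log f$ on $\Sigma$, so the integrals below are finite.

By Cauchy's theorem, $\av{G}$ does not depend on $\xi$ when $G$ is holomorphic and bounded. Formula \eqref{eq:Z} also defines $Z$ on functions on $\Sigma$ that are not holomorphic. For these, Piola's identity gives
\begin{equation}\label{eq:ibp}
\av{f^{-1}Z_i(fG)}=0,\qquad\text{and hence}\qquad\av{G\,\ell_{\beta+e_i}}=-\av{(Z_iG)\,\ell_\beta}.
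\end{equation}
We introduce the functions of time
\begin{gather*}
A^2=\sum_{|\alpha|=N}\big(\|Z^\alpha u\|^2+\|Z^\alpha\rho\|_{K,\xi}^2\big),\qquad
B=\sum_{|\alpha|\le N-1}\|\ell_\alpha\|,\\
\gamma=\kappa+\|\rho\|_K,\qquad D=A+\gamma+\jt\kappa B,
\end{gather*}
and the number $\Ac=1+\|A\|_{L^2(0,T)}$. Since the cost is at most $1$, $\|\gamma\|_{L^2}\le C$. Our goal is to show that $\Ac\le C$.

\medskip\noindent\textit{Step 2 -- Lower-order terms.}
Let $I_i=\sum_{|\beta|=i}\|Z^\beta u\|$. Integration by parts in $\zeta$, with \eqref{eq:Z} and $|\partial h|\le C|h|$, gives $I_i^2\le CI_{i-1}(I_i+I_{i+1})$. Also $I_0\le C\kappa$. For the density, we split the modes according to whether $|k|\jt$ exceeds a large constant. Together, these facts give, for every $\nu>0$,
\begin{equation}\label{eq:interp}
\|Z^\beta u\|+\|Z^\beta\rho\|_{K,\xi}\le\nu A+C_\nu\gamma\qquad\text{for }|\beta|<N .
\end{equation}
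By (A)$(i)$, we also have $|Z^\beta E|+|\nabla_xZ^\beta E|\le C\|Z^\beta\rho\|_{K,\xi}$ on $\Sigma$.

For $0<|\alpha|\le N$ and $G\in\{u,a\}$, define
\[
S_G=\sum_{0<\beta<\alpha}\binom\alpha\beta Z^\beta G\,\ell_{\alpha-\beta},\qquad
Q=Z^\alpha a+S_a,\qquad
R=Z^\alpha\big(E\cdot u+\tfrac12u\cdot u\big)-a\cdot Z^\alpha u .
\]
Applying $Z^\alpha$ to \eqref{eq:sys} gives
\begin{equation}\label{eq:diff}
(Z^\alpha\phi)^{\textstyle\cdot}=R-Z^\alpha\psi,\qquad\dot\ell_\alpha=-f^{-1}\Div_v(fQ).
\end{equation}
In every product appearing in $S_G$ or $ZR$, one factor is covered by \eqref{eq:sup}. In $ZR$, a derivative of order $N+1$ can only fall on $E$, and it is then bounded by $C\jt A$. Thus
\begin{equation}\label{eq:SR}
\|S_G\|\le C\nu A+C_\nu\gamma+C\kappa B,\qquad\|Q\|\le CD,\qquad\|\partial R\|\le C\jt\kappa(A+\gamma).
\end{equation}

For $|\alpha|\le N-1$, $\dot\ell_\alpha$ is a sum of products $Z^\beta a\,\ell_{\beta'}$ with $|\beta|\ge1$ and $|\beta|+|\beta'|\le N$, whose coefficients are $O(\jt)$. Hence $\dot B\le C\jt(\kappa B+A+\gamma)$. Since $B(0)\le C$ by (A)$(ii)$, Gr\"onwall's lemma gives
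\begin{equation}\label{eq:B}
B(t)\le C\jt^{3/2}\Ac,\qquad\|D\|_{L^2}\le C\Ac .
\end{equation}

\medskip\noindent\textit{Step 3 -- The energy identity.}
Fix $|\alpha|=N$ and write
\[
\varphi=Z^\alpha\phi,\quad U=Z^\alpha u,\quad\Es=Z^\alpha E,\quad\Psi=Z^\alpha\psi,\quad\ell=\ell_\alpha,\quad\Js=U+u\ell+S_u .
\]
Then $\nabla_v\varphi=-U$ and $\Js=Z^\alpha(uf)/f$. By Cauchy's theorem,
\begin{equation}\label{eq:modes}
\av{e^{-ik\cdot X}\ell}=\widehat{Z^\alpha\rho}_k,\qquad\av{e^{-ik\cdot X}\Js}=\widehat{Z^\alpha j}_k .
\end{equation}
For a field $G(t,x)$, let $G^\dagger=\sum_k\overline{\hat G_k}\,e^{-2tk\cdot\xi}e^{-ik\cdot X}$. This function is holomorphic, and it would equal $\bar G$ on $\Sigma$ if $Y$ were real. From \eqref{eq:coup} and \eqref{eq:modes},
\[
\re\av{\Psi^\dagger\ell}=\|Z^\alpha\rho\|^2_{K,\xi}-\re\av{\Es^\dagger\cdot\Js}.
\]
From \eqref{eq:diff} and \eqref{eq:ibp},
\[
\frac{\mathrm d}{\mathrm dt}\av{\bar\varphi\ell}=\av{(\bar R-\bar\Psi)\ell}+\av{\nabla_v\bar\varphi\cdot Q}.
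\]
Combining the two identities, we get
\begin{equation}\label{eq:energy}
-\frac{\mathrm d}{\mathrm dt}\re\av{\bar\varphi\ell}
=\|Z^\alpha\rho\|_{K,\xi}^2+\re\av{|U|^2+\bar U\cdot\Es-\bar\Es\cdot U}+\re(\mathcal R_1+\mathcal R_2),
\end{equation}
where
\begin{align*}
\mathcal R_1&=\av{\bar U\cdot S_a-\bar\Es\cdot S_u-(\bar R+\bar\Es\cdot u)\ell},\\
\mathcal R_2&=\av{(\bar\Psi-\Psi^\dagger)\ell+(\bar\Es-\Es^\dagger)\cdot\Js-(\nabla_v\bar\varphi+\bar U)\cdot Q}.
\end{align*}
The quantity $\bar U\cdot\Es-\bar\Es\cdot U$ is purely imaginary, and $|\arg h|\le C\lambda$. After summation over $\alpha$, the first two terms on the right of \eqref{eq:energy} are therefore at least $(1-C\lambda)A^2$. This cancellation is why no stability condition is needed.

In $\mathcal R_1$, we remove one derivative from $\ell$ by \eqref{eq:ibp}. Then \eqref{eq:SR} gives
\[
|\mathcal R_1|\le A(C\nu A+C_\nu\gamma)+C\jt\kappa B(A+\gamma),
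\]
and by \eqref{eq:B},
\begin{equation}\label{eq:R1}
\int_0^T|\mathcal R_1|\dd t\le C(\nu+\delta)\Ac^2+C_\nu\Ac .
\end{equation}

\medskip\noindent\textit{Step 4 -- Errors due to the complex contour.}
Let $[G]=\sum_k|k|^2e^{r|k|-tk\cdot\xi}|\hat G_k|$. By \eqref{eq:modes}, with one integration by parts in the term $u\ell$,
\[
e^{-tk\cdot\xi}\,|\widehat{Z^\alpha j}_k|\le C|k|e^{r|k|/4}D .
\]
Together with (A)$(i)$, this gives $[\Es]+[\Psi]\le CD$. On $\Sigma$,
\[
\bar G-G^\dagger=\sum_k\overline{\hat G_k}\,e^{-2tk\cdot\xi}e^{-ik\cdot X}\big(e^{-2k\cdot\im Y}-1\big),
\]
so $\|\bar G-G^\dagger\|_{C^1(\Sigma)}\le C\delta\jt^{-4}[G]$ by \eqref{eq:low}. Using \eqref{eq:ibp} again, we bound the first two terms of $\mathcal R_2$ by $C\delta\jt^{-4}D(B+D)$.

For the last term, \eqref{eq:Z} gives
\[
|\nabla_v\bar\varphi+\bar U|\le C\delta\jt^{-5}|\partial\varphi|,\qquad
|\partial\varphi|\le C\big(|U|+\jt|\partial_z\varphi|\big).
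\]
We claim that $\|\partial_z\varphi(t)\|\le C\Ac$. By \eqref{eq:diff}, $\partial_z\varphi(t)=\int_t^T\partial_z(\Psi-R)\dd s$, and the contribution of $R$ is controlled by \eqref{eq:SR}. Replacing $\partial_z[\Psi(s,X_s)]$ by $\nabla\Psi(s,z+sw)$ creates an error of at most $C\delta\langle s\rangle^{-5}D$. What remains is
\[
\sum_kik\,e^{ik\cdot z}\int_t^Te^{isk\cdot\re w}\,e^{-sk\cdot\xi}\,\hat\Psi_k(s)\dd s .
\]
The image of $|h|\dd\zeta$ under $k\cdot\re w$ has a density $p$ with $\int p\le C$ and $|p'|\le Cp$, so $p\le C$. By Plancherel's theorem, the $k$-th term has norm at most $C|k|\,\|e^{-sk\cdot\xi}\hat\Psi_k\|_{L^2}\le Ce^{-r|k|}\|D\|_{L^2}$. Summing over $k$ proves the claim. With \eqref{eq:B}, we conclude that
\begin{equation}\label{eq:R2}
\int_0^T|\mathcal R_2|\dd t\le C\delta\int_0^T\jt^{-4}D\,(B+D+\Ac)\dd t\le C\delta\Ac^2 .
\end{equation}

\medskip\noindent\textit{Step 5 -- Conclusion.}
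The pairing $\av{\bar\varphi\ell}$ vanishes at $t=T$. At $t=0$, we have $\ell h=(\partial^\alpha f^0\circ\Gamma_0)\det\partial\Gamma_0$, whose derivatives up to order $n-1$ are bounded by $C|h|$. We integrate by parts $n-1$ times, which \eqref{eq:Z} allows. This leaves $n+1$ derivatives on $\phi$, and these are bounded by \eqref{eq:low}. Hence $|\av{\bar\varphi\ell}|\le C$ at $t=0$.

Integrating \eqref{eq:energy}, summing over $\alpha$ and using \eqref{eq:R1} and \eqref{eq:R2}, we obtain
\[
(1-C\lambda)\|A\|_{L^2}^2\le C+C(\nu+\delta)\Ac^2+C_\nu\Ac .
\]
We fix $\lambda$, $\nu$ and $\delta$ small, and deduce that $\Ac\le C$ and $\|D\|_{L^2}\le C$, uniformly in $\xi$ and $T$.

Finally, given $k\ne0$, take $\xi=-\lambda k/|k|$. For $|\alpha|=N-1$ we have $\|Z^\alpha(uf)/f\|\le CD$, and \eqref{eq:modes} holds at this order too. This controls $\hat j_k$, while $A$ controls $\hat\rho_k$ directly. We arrive at
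\[
(|k|\jt)^{N-1}e^{\lambda|k|t}K_k^{1/2}\big(|\hat\rho_k|+|\hat j_k|\big)\le CA+CK_k^{1/2}e^{r|k|/4}D\le CD ,
\]
which proves the proposition. \qed

\end{document}
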